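# Permanence of Cooperation in Monotone Lattice Games with Global Environmental Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Environmental feedback can destroy the cooperation that it is meant to support. In the well-mixed public goods game with feedback between synergy and discounting, full defection is the only stable equilibrium when the multiplication factor $r$ is below the group size $N$. In two-player games, the cooperator frequency can swing ever closer to 0 and 1. Here we place the population on $\mathbb Z^d$, with independent initial strategies, a monotone finite-range imitation rule without mutation, and one environment driven by the global cooperator frequency. Suppose that large blocks of cooperators grow at positive speed in the environment produced by defection, and conversely. We prove that the cooperator frequency then stays away from 0 and 1, at every feedback speed. For a pairwise comparison rule with selection intensity below an explicit bound, this excludes the heteroclinic oscillation in every dimension and at every range. For the same rule at sufficiently long range, the public goods game with $r<N$ has an explicit threshold $r_c<N$: cooperation dies out below it and is permanent above it. Under the same growth hypothesis, coexistence on a large finite torus lasts at least a polynomial time with high probability. On regular trees of large degree, both well-mixed failures still occur. Our bounds concern strategy frequencies and do not keep the environment away from its extremes.

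## 1. Introduction

Feedback-evolving games describe populations whose behavior changes the game that they play. A basic question is whether such feedback keeps cooperation alive. In well-mixed populations it often does not. Weitz et al. [1] showed that, even when each strategy creates an environment favoring the other, trajectories can approach a heteroclinic cycle on which each strategy nearly vanishes in turn. Mutation can remove this cycle [2], because it reintroduces the missing strategy.

Nonlinear group interactions give a more severe failure. Building on the public goods game (PGG) with synergy and discounting [3, 4], Jiang et al. [5] let a central regulator make synergy more likely when cooperation is scarce. They found coexistence and oscillations for $r>N$, where even a lone cooperator profits from contributing. For $r<N$, where a lone cooperator loses, full defection is the only stable equilibrium. This holds even if a fixed synergistic environment would support full cooperation. They proposed structured populations as a direction for further work.

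Space and networks have been added to feedback-evolving games through simulations and reduced deterministic equations [6, 7, 8]. Spin models with feedback have been studied by mean-field and numerical methods [9]. Rigorous results on spatial games mostly concern fixed payoffs. Under rapid stirring or weak selection, the winner of a bistable game is decided by the sign of an integral [10, 11, 12]. Durrett [13] derives spatial coexistence from mean-field dynamics with a repelling boundary. That approach is unavailable here, since the mean-field boundary attracts.

We show that a finite-dimensional lattice limits how far the feedback can overshoot. The main results are as follows.

- For monotone imitation on $\mathbb Z^d$ with a global environment, both strategies are permanent if each takes over in the environment produced by the other (Theorem 2). No limit of fast stirring, weak selection or slow feedback is taken. For the pairwise rule (3) below, this excludes the heteroclinic oscillation of [1] (Corollary 3).
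- For the game of [5] with $r<N$, rule (3) and sufficiently long range, an explicit threshold separates extinction from permanence (Theorem 4). It depends only on the group size and the strength of synergy.
- Under the hypotheses of Theorem 2, coexistence lasts a polynomial time on large tori (Theorem 5). On regular trees of large degree, rule (3) still produces collapse and heteroclinic oscillation (Theorem 6). Local interaction alone therefore does not explain the result.

Section 2 defines the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A–C.

## 2. Model

In [5], a group of size $N\ge2$ plays a discounting PGG with probability $p$ and a synergistic PGG otherwise. If each co-player cooperates with probability $x$, the expected gain from cooperating is
$$
h(x,p)=\frac rN\Big[(1-p)(1+\delta_sx)^{N-1}+p(1-\delta_dx)^{N-1}\Big]-1,\qquad \delta_s,\delta_d\in(0,1).\tag{1}
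$$
The environment follows
$$
\dot p=\epsilon\,p(1-p)\,g(x),\qquad \epsilon>0.\tag{2}
$$
The *linear feedback* of [1, 5] is $g(x)=\theta x-(1-x)$ with $\theta>0$. We allow any Lipschitz $g$ with $g(0)<0<g(1)$.

Place one individual at each site of $\mathbb Z^d$, $d\ge1$. Write $\eta(i)=1$ for a cooperator and $\eta(i)=0$ for a defector. Fix an integer range $L\ge1$ and put
$$
\|z\|=\|z\|_\infty/L,\qquad B_R=\{z\in\mathbb Z^d:\|z\|\le R\},\qquad k=|B_1|.
$$
The local cooperator frequency is $\xi=K\eta$, where $Kf(i)=k^{-1}\sum_{z\in B_1}f(i+z)$. A set is *full* if it contains only cooperators.

Each site $i$ revises its strategy at rate 1. It becomes a cooperator with a probability $\Phi$ that depends on the configuration in $i+B_1$, in the same way at every site. The rule $\Phi$ is *admissible* if it has three properties.

- **(R1) Monotonicity.** $\Phi$ is nondecreasing in the configuration.
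- **(R2) No mutation.** For a constant $\Lambda$, we have $\Phi\le\Lambda\xi(i)$ and $1-\Phi\le\Lambda(1-\xi(i))$.
- **(R3) Imitation.** $\Phi>0$ if a nearest neighbor cooperates, and $\Phi<1$ if a nearest neighbor defects.

An *admissible family* $(\Phi_p)_{p\in[0,1]}$ consists of admissible rules with common $L$ and $\Lambda$, depending on $p$ in a Lipschitz way.

Our main example is pairwise comparison. The revising individual draws two sites independently from its neighborhood and copies them if they agree. Otherwise it cooperates with probability $\frac12(1+s\,h(\xi,p))$. This gives
$$
\Phi_p=\Psi_p(\xi),\qquad \Psi_p(y)=y+s\,y(1-y)h(y,p),\qquad 0<s<\frac1{\|h\|_\infty+\|\partial_xh\|_\infty}.\tag{3}
$$
Here $h$ may be any $C^2$ function on $[0,1]^2$. The bound on $s$ gives $\Psi_p'>0$, and the family is admissible with $\Lambda=2$. Replacing $\xi$ by $x$ gives $\dot x=s\,x(1-x)h(x,p)$. With (1) and linear feedback, this is the system of [5] up to a change of time unit.

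Initially the sites cooperate independently with probability $x_0\in(0,1)$, and $p(0)=p_0\in(0,1)$. The rule at time $t$ is $\Phi_{p(t)}$, where $p$ solves (2) with
$$
x(t)=\mathbb P(\eta_t(0)=1).
$$
This system has a unique solution, and $x(t)$ is almost surely the spatial frequency of cooperators (Appendix A.1). We call it *permanent* if there is $\mu>0$ such that, for all $(x_0,p_0)\in(0,1)^2$,
$$
\mu\le\liminf_{t\to\infty}x(t)\le\limsup_{t\to\infty}x(t)\le1-\mu .
$$

**Table 1.** Main parameters.

| Symbol | Meaning |
|---|---|
| $N,\ r$ | Group size and multiplication factor |
| $\delta_s,\ \delta_d$ | Strengths of synergy and discounting |
| $\epsilon,\ \theta$ | Speed and sensitivity of the feedback |
| $d,\ L,\ k$ | Dimension, range and neighborhood size |
| $s$ | Selection intensity |
| $x,\ \xi$ | Global and local cooperator frequencies |

## 3. Results

We begin with fixed environments and then close the feedback loop. After applying the result to the nonlinear PGG, we consider other population structures.

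### 3.1. Lattice dynamics in a fixed environment

Fix a rule and start with cooperators exactly on $B_R$. Cooperators *take over with speed* $v>0$ if
$$
\lim_{R\to\infty}\mathbb P\big(B_{vt}\text{ is full at time }t\text{ for all }t\ge0\big)=1.
$$
Takeover by defectors is defined by exchanging the strategies.

**Proposition 1.**

(a) *If an admissible rule satisfies $\Phi\ge\xi+\kappa\xi(1-\xi)$ for some $\kappa>0$, then cooperators take over.*

(b) *Let $\Psi$ be an increasing $C^1$ bijection of $[0,1]$ with $\Psi'(1)<1$ and $\int_0^1\Psi>1/2$. Suppose that $\{y:\Psi(y)>y\}$ is an interval $(\alpha,1)$. Then there are $v>0$ and $L_0$ such that, for all $L\ge L_0$, cooperators take over with speed $v$ under the rule $\Psi(\xi)$.*

(c) *Takeover with speed $v\le1$ under an admissible rule implies takeover with speed $v/16$ under all sufficiently close admissible rules with the same $L$ and $\Lambda$.*

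These facts have classical counterparts. Part (a) is biased voter growth [14]. Part (b) is a version of the integral criterion for bistable fronts [10, 11, 15]. Part (c) uses a finite-size criterion in the spirit of [16]. Appendix A proves them in the form needed here.

### 3.2. Permanence in dynamic environments

Write $\bar x(t)=t^{-1}\int_0^tx(u)\,du$.

**Theorem 2.** *Let $(\Phi_p)$ be an admissible family on $\mathbb Z^d$. Suppose that cooperators take over under $\Phi_0$ and defectors take over under $\Phi_1$, both with speed $v\in(0,1]$. Then the following hold for every $\epsilon>0$ and every Lipschitz $g$ with $g(0)<0<g(1)$.*

(a) *The system is permanent.*

(b) *There is $\mu_0>0$, depending only on $d,\Lambda,v$ and $g$, such that all limit points of $\bar x(t)$ lie in $[\mu_0,1-\mu_0]$. For linear feedback, $1/(1+\theta)$ is one of these limit points.*

(c) *Almost surely, every site changes strategy infinitely often.*

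The idea is as follows. Suppose that cooperators are still common after the environment has favored defectors for a long time $S$. Since defectors spread linearly, a given cube of radius proportional to $S$ must have been free of defectors with probability bounded below. Monotone dynamics preserve positive correlations [17], so the same is true of a cube larger by any fixed factor. The environment recovers in time $O(S)$, which is too short for defectors to reach the center of the larger cube. The surviving frequency thus has a lower bound independent of $S$. The geometry enters because the number of small cubes needed to cover the large one does not depend on $S$.

**Corollary 3.** *Use rule (3), and suppose that $h(y,0)>0>h(y,1)$ for $y=1/k,\dots,(k-1)/k$. Then the system is permanent, for any $d$, $L$, $\epsilon$ and $g$ as above.*

*Proof.* Only finitely many values of $\xi$ occur, so Proposition 1(a) applies to cooperators at $p=0$ and to defectors at $p=1$. Apply Theorem 2. ∎

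The well-mixed boundary cycle $(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0)$ requires $h(y,0)>0>h(y,1)$ on $(0,1)$. Corollary 3 therefore covers every game with this cycle, however strongly the cycle attracts.

### 3.3. The nonlinear PGG with environmental feedback

Define
$$
r_c=\frac{N}{\displaystyle\int_0^16y(1-y)(1+\delta_sy)^{N-1}\,dy}<N .
$$

**Theorem 4.** *Use rule (3) with the payoff (1), where $0<r<N$ and $r\ne r_c$. There is $L_0$, independent of $\epsilon$, $g$ and $(x_0,p_0)$, such that the following hold for all $L\ge L_0$.*

(a) *If $r<r_c$, then $(x(t),p(t))\to(0,0)$ for every $(x_0,p_0)\in(0,1)^2$.*

(b) *If $r>r_c$, then the hypotheses and conclusions of Theorem 2 hold, with $\mu_0$ independent of $L$ and $\epsilon$.*

The threshold does not involve $\delta_d$, $\theta$, $\epsilon$, $s$ or $d$. For fixed $\delta_s$, it tends to zero exponentially as $N\to\infty$. Because $\mu_0$ is independent of $L$, the long-run average of cooperation stays bounded below even as the neighborhoods become arbitrarily large.

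For $N=5$ and $\delta_s=0.4$, we get $r_c=7/3$. Figures 3(b) and 4(a) of [5] show well-mixed collapse at $r=2$ and $r=4$. On a lattice of sufficiently long range, the first population still collapses and the second is permanent.

At any range, Corollary 3 also gives permanence in the smaller window $N(1+\delta_s/k)^{1-N}<r\le N$.

### 3.4. Finite lattices and trees

On the torus $(\mathbb Z/M\mathbb Z)^d$, let the regulator observe the actual fraction $\hat x_M(t)$ of cooperators. The environment is then random.

**Theorem 5.** *Under the hypotheses of Theorem 2, fix $(x_0,p_0)\in(0,1)^2$. There is $\mu>0$ such that*
$$
\lim_{M\to\infty}\mathbb P\big(\mu\le\hat x_M(t)\le1-\mu\ \text{ for all }t\le M^{1/6}\big)=1 .
$$

Next, replace $\mathbb Z^d$ by the infinite $\Delta$-regular tree. A neighborhood now consists of a site and its $\Delta$ neighbors.

**Theorem 6.** *Use rule (3) and linear feedback on the tree, with all parameters other than $\Delta$ fixed.*

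(a) *For the payoff (1) with $r<N$, there is $y_0>0$ such that, for all large $\Delta$, every solution with $x_0\le y_0$ converges to $(0,0)$.*

(b) *Let $h(x,p)=\frac12+x-2p$, $\theta=1$ and $(x_0,p_0)\ne(\frac12,\frac12)$. For all large $\Delta$, we have $\liminf x(t)=0$ and $\limsup x(t)=1$.*

*Both conclusions also hold in the well-mixed system.*

The two-player game in (b) satisfies Corollary 3. It is therefore permanent on $\mathbb Z^d$ at every range.

## 4. Conclusion and Discussion

For monotone imitation on a lattice, permanence under global feedback follows from two facts about fixed environments. The intermediate environments and the detailed feedback law play no role. For the game of [5], rule (3) at long range turns collapse into permanence for each $r\in(r_c,N)$, and the lower endpoint is sharp. Theorem 6 shows that an approximation which replaces the lattice by a tree can give the wrong long-run answer.

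The results have several limitations. The constants are small, and we have not estimated $L_0$ or the torus size needed in Theorem 5. Theorem 4 leaves open the case $r=r_c$ and the exact threshold at a fixed short range. We do not determine whether $x(t)$ converges, or whether $p(t)$ stays away from 0 and 1. The correlation argument needs a monotone rule and a common environment, so it does not cover local resources or non-monotone updating.

It would be interesting to know whether polynomial volume growth characterizes the Cayley graphs on which Theorem 2 holds.

## Appendix A. Lattice dynamics in a static environment

### A.1. Preliminaries

Give each site a rate-one Poisson clock, and give each ring an independent uniform mark in $[0,1]$. At a ring, the site becomes a cooperator exactly when the mark is at most the current value of the rule. By (R1), this construction preserves order between initial states and between rules.

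A *chain* from $(i,t)$ is a sequence of rings at decreasing times in $[0,t]$. The first is at $i$, and each later one is in the neighborhood of its predecessor. A chain of length $n$ exists with probability at most $(kt)^n/n!$. If there is none, then $\eta_t(i)$ depends only on the data in $i+B_n$, whatever the rule. This defines the process for every prescribed environmental path.

Suppose that two processes start alike and their rules differ by at most $\iota(u)$ at time $u$. The supremum $D(t)$ over sites of their disagreement probability satisfies $D(t)\le\int_0^t(kD+\iota)\,du$. Hence
$$
D(t)\le e^{kt}\int_0^t\iota(u)\,du.\tag{A.1}
$$
Picard iteration for $\log\frac p{1-p}$ now gives a unique global solution of the coupled model.

The process is a translation-equivariant function of independent, identically distributed site data. It is therefore spatially ergodic, and $x(t)$ is its spatial frequency. At any fixed time it almost surely contains arbitrarily large cubes of each strategy, since a cube can start with one strategy and receive no ring.

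Harris's theorem ([17]; [18, Theorem II.2.14]) states that a monotone spin system preserves positive correlation of increasing events. Product measures have this property. Apply the theorem to piecewise constant paths and pass to the limit by (A.1). This shows that $\eta_t$ has positive correlations for every deterministic continuous path $p$. For positive integers $m$ and $\ell$, the cube $B_{m\ell}$ is a union of $m^d$ translates of $B_\ell$. Thus, at each fixed time,
$$
\mathbb P(B_{m\ell}\text{ is full})\ge\mathbb P(B_\ell\text{ is full})^{m^d}.\tag{A.2}
$$

**Lemma A.1.** *Let the rule satisfy (R2) at all times, and let $R>n\ge1$ be integers. If $B_R$ is full at a stopping time, the conditional probability that a defector appears in $B_{R-n}$ within a further time $t$ is at most $C_d(RL)^de^{3\Lambda t-n}$.*

*Proof.* Put $W=\sum_ze^{-\|z\|}(1-\eta(z))$. By (R2), its drift is at most $e\Lambda W$, so $e^{-3\Lambda t}W_t$ is a supermartingale. Initially $W\le C_d(RL)^de^{-R}$. A defector in $B_{R-n}$ forces $W\ge e^{n-R}$. Apply the maximal inequality. ∎

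### A.2. A finite-size criterion

**Lemma A.2.** *Given $d$, $\Lambda$ and $\tau\ge1$, there are $q_*>0$ and $R_*$ with the following property. Take an admissible rule and an integer $R_0\ge\max(R_*,L)$. Suppose that, starting from cooperators exactly on $B_{R_0}$, the cube $B_{2R_0}$ is full at time $\tau R_0$ with probability at least $1-q_*$. Then cooperators take over with speed $1/(8\tau)$.*

*Proof.* Put $b=\lceil6\Lambda\tau\rceil+1$ and $T_0=\tau R_0$, and define
$$
\lambda_j=2^{j+2}(b+1),\quad n_j=\lambda_j+b+1,\quad R_{j+1}=\lambda_jR_j,\quad T_{j+1}=n_jT_j .
$$
Then $T_j\le\tau R_j\prod_{i\ge0}(1+2^{-i-2})\le2\tau R_j$. Let $q_j$ be the probability that, starting from $B_{R_j}$, the cube $B_{2R_j}$ is not full at time $T_j$.

A *$j$-step* lasts for time $T_j$ and starts with $B_{mR_j}$ full, for an integer $m>b$. It *fails* if $B_{(m+1)R_j}$ is not full at its end. Covering this cube by translates of $B_{2R_j}$ bounds the conditional probability of failure by $(2m)^dq_j$. The step *leaks* if a defector enters $B_{(m-b)R_j}$. By Lemma A.1 and $L\le R_j$, this has conditional probability at most $C_d(mR_j^2)^de^{-R_j}$.

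Start with $m=\lambda_j$ and perform $n_j$ such steps. Replace $m$ by $m-b$ after a failure and by $m+1$ otherwise. Stop at the first leak or the second failure. Every step performed has $b<m\le3\lambda_j$. If we never stop, the final value is at least $\lambda_j+n_j-1-b=2\lambda_j$. Therefore
$$
q_{j+1}\le n_j^2(6\lambda_j)^{2d}q_j^2+n_jC_d(3\lambda_jR_j^2)^de^{-R_j}\le A^{j+1}\big(q_j^2+e^{-R_j/2}\big)
$$
for a constant $A=A(d,b)\ge2^{2d+2}$. Take $q_*=A^{-3}$. Since $R_j\ge2^jR_*$, we can choose $R_*$ so that $e^{-R_j/2}\le A^{-2j-6}$ for all $j$. Induction gives $q_j\le A^{-j-3}$.

Now start from $B_{2bR_J}$. For $j=J,J+1,\dots$, perform $j$-steps with $m=2b,\dots,2b\lambda_j-1$. The probability of any failure or leak is at most $C\sum_{j\ge J}2^{(d+1)j}A^{-j}$, which tends to zero as $J\to\infty$. If neither occurs, a step starting at radius $\varrho$ ends by time $4\tau\varrho$, and $B_{\varrho/2}$ is full throughout that step. Hence $B_{t/(8\tau)}$ is full at every time $t$. ∎

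### A.3. Proof of Proposition 1

**Part (a).** By monotonicity, we may assume that $\Phi=\xi+\kappa\xi(1-\xi)$ with $\kappa\le1$. This rule can be realized as follows. With probability $1-\kappa$, copy one random site of the neighborhood. Otherwise take the maximum of two independently drawn sites.

Trace a path backward from $(z,t)$, always choosing a drawn site of smallest Euclidean norm. This gives a Markov chain $Z$ with bounded jumps and $\eta_t(z)\ge\eta_0(Z_t)$. With $Y_1,Y_2$ independent and uniform on $B_1$, the drift of $|Z|$ at $z$ is
$$
\kappa\,\mathbb E\min(z\cdot Y_1,\ z\cdot Y_2)/|z|+O(1/|z|).
$$
Outside a finite set, this is bounded above by a negative constant. Consequently there are $c_1,c_2>0$ such that $\mathbb E_ze^{c_1|Z_t|}\le e^{c_1|z|-c_2t}+C$.

Start from $B_R$ and fix a large $\tau$. Each site of $B_{2R}$ then defects at time $\tau R$ with probability at most $C'e^{-c_1RL}$. A union bound verifies Lemma A.2 for large $R$.

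**Part (b).** The rule is admissible with $\Lambda=\max\Psi'$. We verify Lemma A.2 with $R_0=L$ and a constant $\tau$ independent of $L$.

*Step 1: a barrier.* Let $J$ be the uniform density on $[-1,1]^d$. Choose $\gamma>0$ so that the convex function $\Gamma(y)=\int_0^y(\Psi^{-1}(u)+4\gamma)\,du$ has $\Gamma(1)<1/2$. Minimize
$$
\mathcal E(f)=\int\Gamma(f)-\frac12\int f\,(J*f)
$$
over functions $0\le f\le1$ supported in a large cube $Q$. The constraint set is weakly compact in $L^2(Q)$. The first term is weakly lower semicontinuous, and convolution is compact on $L^2(Q)$. So a minimizer $f$ exists. It is nonzero because $\mathcal E(1_Q)<0$ for large $Q$.

Downward variations give $\Psi^{-1}(f)+4\gamma\le J*f$ almost everywhere on $\{f>0\}$. Put $\phi=(J*f-4\gamma)_+$. This function is Lipschitz and compactly supported, and $\Psi(\phi)\ge f$ almost everywhere. Hence $\phi\ne0$ and
$$
J*\Psi(\phi)\ge\phi+4\gamma\quad\text{on }\{\phi>0\}.
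$$
Translate $\phi$ so that its maximum $y_1$ is attained at 0. Then $\Psi(y_1)>y_1$, so $y_1\in(\alpha,1)$.

For $a\in\mathbb R^d$, write $\phi_a(i)=\phi(i/L-a)$. Lipschitz continuity and Riemann approximation give $\rho>0$ such that, for large $L$,
$$
K\Psi(\phi_a)\ge\phi_{a'}+2\gamma\quad\text{on }\{\phi_{a'}>0\},\qquad\text{whenever }\|a-a'\|_\infty\le\rho.\tag{A.3}
$$
Set $\sigma=\log(1/\gamma)$ and $\tau=4\sigma/\rho+2$.

*Step 2: the noise.* Start from $B_L$. Dynkin's formula gives
$$
\xi_t=e^{-t}\xi_0+\int_0^te^{u-t}K\Psi(\xi_u)\,du+\int_0^te^{u-t}\,dm_u.\tag{A.4}
$$
Each martingale $m(i)$ has jumps at most $1/k$, and its predictable variation grows at rate at most $1/k$.

A martingale starting at zero, with jumps at most $c$ and predictable variation at most $V$, reaches absolute value $\nu$ with probability at most $2\exp(-\nu^2/[2(V+c\nu)])$ [19]. Apply this on unit time intervals with $\nu=L^{-1/4}$, take a union bound, and integrate by parts. With probability tending to one, the last term of (A.4) is $O(L^{-1/4})$ uniformly on $B_{5L}\times[0,\tau L]$.

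*Step 3: spreading.* Work on this event, at times up to $\tau L$. We have $\xi_t\ge\phi_0$ throughout. Indeed, at a first violation, (A.3) and (A.4) would give $\xi_t(i)\ge\phi_0(i)+\gamma$ at the violating site.

The same two formulas show that, if $\xi\ge\phi_a$ from time $t_0$ onward, then $\xi\ge\phi_{a'}$ from time $t_0+\sigma$ onward. Here $a,a'\in[-4L,4L]^d$ and $\|a-a'\|_\infty\le\rho$. Thus $\xi\ge y_1$ on $B_{4L}$ from time $\sigma\lceil4L/\rho\rceil$ onward.

Choose $\kappa\in(0,1)$ and $y_2\in(y_1,1)$ such that $1-\Psi(y)\le(1-\kappa)(1-y)$ for $y\ge y_2$. On $[y_1,y_2]$ we have $\Psi(y)-y\ge3\gamma'$ for some $\gamma'>0$. By (A.4), a lasting lower bound $y\in[y_1,y_2]$ on $B_R$ improves to $y+\gamma'$ on $B_{R-1}$ after time $\log(1/\gamma')$. Boundedly many repetitions give $\xi\ge y_2$ on $B_{3L}\times[(\tau-1)L,\tau L]$ for large $L$.

*Step 4: removing the remaining defectors.* Let $\zeta$ be the first time from $(\tau-1)L$ onward at which $\xi<y_2$ somewhere in $B_{3L}$. Step 3 gives $\mathbb P(\zeta>\tau L)\to1$. Put $\beta=\kappa/6$ and
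$$
W=\sum_{i\in B_{3L}}e^{-\beta\|i\|}(1-\eta(i)).
$$
Since $(1-\kappa)e^\beta\le1-\kappa/2$, the drift of $W$ on $[(\tau-1)L,\zeta)$ is at most $-\frac\kappa2W+|B_{3L+1}|e^{-3\beta L}$. Hence
$$
\mathbb E[W_{\tau L};\ \zeta>\tau L]\le(1+2/\kappa)\,|B_{3L+1}|\,e^{-3\beta L}.
$$
A defector in $B_{2L}$ forces $W\ge e^{-2\beta L}$. So $B_{2L}$ is full at time $\tau L$ with probability tending to one, and Lemma A.2 applies.

**Part (c).** Put $\tau=2/v$. For a large $R_0$, the failure probability in Lemma A.2 is below $q_*/2$. By (A.1), it stays below $q_*$ for all sufficiently close rules. ∎

## Appendix B. Eco-evolutionary dynamics with global feedback

Assume the hypotheses of Theorem 2. By Proposition 1(c), there is $p_1\in(0,1/2)$ such that cooperators take over under $\Phi^-$ and defectors take over under $\Phi^+$, both with speed $v'=v/16$, where
$$
\Phi^-=\min_{p\le p_1}\Phi_p,\qquad \Phi^+=\max_{p\ge1-p_1}\Phi_p .
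$$
Both rules are admissible.

### B.1. Bounding the overshoot

**Lemma B.1.** *For each $\gamma>0$ there is an integer $w$ with the following property. Suppose that the rule is at least $\Phi^-$ on $[0,t]$, where $t\ge w+\ell/v'$. Then, from any initial state,*
$$
\mathbb P\big(B_\ell\text{ contains a cooperator throughout }[0,w],\ \eta_t(0)=0\big)\le\gamma .
$$
*The corresponding statement holds for defectors and $\Phi^+$.*

*Proof.* Choose $R$ so that takeover from $B_R$ fails with probability at most $\gamma/2$. By (R3), a cooperator at $z$ makes $z+B_R$ full one time unit later with probability at least some $\pi>0$. The probability that $B_\ell$ contains a cooperator throughout $[0,w]$, but no such cube with $z\in B_\ell$ is full at an integer time up to $w$, is at most $(1-\pi)^w$. Choose $w$ to make this at most $\gamma/2$. From the first such cube, successful takeover covers the origin at time $t$. ∎

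The next estimate applies to any prescribed environmental path.

**Proposition B.2.** *Let $p(\cdot)$ be deterministic and continuous, and let $x(\cdot)$ be the resulting cooperator frequency. Fix $a\in(0,1/2)$ and $H>0$. Suppose that a 1-Lipschitz function $U$ and a time $t_0$ satisfy:*

1. *$\dot U\le-a$ almost everywhere on $\{x<a\}$;*
2. *$\Phi_{p(t)}\ge\Phi^-$ when $U(t)\le-H$, and $\Phi_{p(t)}\le\Phi^+$ when $U(t)\ge H$;*
3. *$x(t_0)\ge a$ and $U(t_0)\le H+t_0$.*

*Put*
$$
m=\Big\lceil\frac{45\Lambda}{av'}\Big\rceil+2,\qquad \mu_0=\frac14\Big(\frac a2\Big)^{m^d}.
$$
*There are $\mu_1,T_1>0$, independent of $p$, $U$, $x_0$ and $t_0$, such that $x(t)\ge\mu_1$ for all $t\ge t_0$. Moreover, $x(t)\ge\mu_0$ whenever $t\ge t_0+T_1$ and $U(t)\le-H-T_1$. The conclusions at time $t$ use the hypotheses only on $[0,t]$.*

*Proof.* Fix $t\ge t_0$. Let $t_1$ be the last time in $[t_0,t]$ with $U\ge-H$, taking $t_1=t_0$ if there is none. Let $\sigma$ be the last time in $[t_0,t_1]$ with $x\ge a$. Put $S=(U(\sigma)-H)_+$. Hypotheses 3 and 1 give, respectively,
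$$
S\le\sigma,\qquad t_1-\sigma\le(S+2H)/a.\tag{B.1}
$$
On $(t_1,t]$ the rule is at least $\Phi^-$. We distinguish two cases, using a large constant $S_0$ that is independent of the path.

*Case 1: $S\ge S_0$.* On $[\sigma-S,\sigma]$ we have $U\ge H$, so the rule is at most $\Phi^+$. Take $w$ from Lemma B.1 for defectors, with $\gamma=a/4$. Put
$$
\ell=\lfloor v'S/4\rfloor,\qquad\sigma'=\sigma-S+w.
$$
For large $S_0$ we have $S\ge w+2\ell/v'$. Since $x(\sigma)\ge a$, that lemma shows that, with probability at least $3a/4$, the cube $B_{2\ell}$ is full at some time in $[\sigma-S,\sigma']$.

Apply Lemma A.1 at the first such time. For large $S_0$, it follows that $B_\ell$ is full at time $\sigma'$ with probability at least $a/2$. The time $\sigma'$ is deterministic, so (A.2) gives
$$
\mathbb P(B_{m\ell}\text{ is full at time }\sigma')\ge(a/2)^{m^d}.
$$

For large $S_0$, (B.1) gives $t_1-\sigma'\le3S/a\le15\ell/(av')$. Given that $B_{m\ell}$ is full at time $\sigma'$, Lemma A.1 bounds the probability of a defector in $B_\ell$ at time $t_1$ by
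$$
C_d(m\ell L)^d\exp\Big(\frac{45\Lambda\ell}{av'}-(m-1)\ell\Big)\le C_d(m\ell L)^de^{-\ell}\le\frac12 .
$$
Finally, for large $S_0$, takeover from $B_\ell$ under $\Phi^-$ has probability at least $1/2$. Multiplying the three bounds gives $x(t)\ge\mu_0$.

*Case 2: $S<S_0$.* Now $t_1-\sigma\le T_0:=(S_0+2H)/a$. Take $w$ from Lemma B.1 for cooperators, with $\gamma=a/8$. Fix $\ell$ so large that, among any $\lceil a|B_\ell|/2\rceil$ sites, with probability at least $1/2$ some site has no ring during a time $T_0+w$.

At time $\sigma$, the cooperator fraction in $B_\ell$ has mean at least $a$. It is therefore at least $a/2$ with probability at least $a/2$. Hence $B_\ell$ contains a cooperator throughout $[t_1,t_1+w]$ with probability at least $a/4$.

Put $T_1=w+\ell/v'$. If $t\ge t_1+T_1$, Lemma B.1 gives $x(t)\ge a/8\ge\mu_0$. Otherwise $x(t)\ge ae^{-T_0-T_1}$, because the origin may cooperate at time $\sigma$ and receive no further ring.

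Take $\mu_1=\min(\mu_0,ae^{-T_0-T_1})$. For the second assertion, note that $t\ge t_0+T_1$ and $U(t)\le-H-T_1$ together imply $t\ge t_1+T_1$. ∎

### B.2. Proof of Theorem 2

Define
$$
U=\frac1{2\epsilon\|g\|_\infty}\log\frac p{1-p},\qquad\text{so that}\qquad\dot U=\frac{g(x)}{2\|g\|_\infty}\in\Big[-\frac12,\frac12\Big].\tag{B.2}
$$
Choose $a\in(0,1/2)$, depending only on $g$, so that hypothesis 1 of Proposition B.2 holds. Choose $H$ so that hypothesis 2 holds.

The function $U$ cannot eventually stay below $-H$. Otherwise, takeover from arbitrarily large full cubes would give $x(t)\to1$, and hence $U\to+\infty$. Similarly, $U$ cannot eventually stay above $H$. So $|U|\le H$ at arbitrarily late times. By hypothesis 1, we also have $x\ge a$ at arbitrarily late times.

**(a)** Since $|\dot U|\le1/2$, a sufficiently late time with $x\ge a$ satisfies hypothesis 3. Thus $\liminf x\ge\mu_1$, and $\mu_1$ does not depend on the initial condition. For the upper bound, exchange the strategies, replace $p$ by $1-p$, and replace $g(x)$ by $-g(1-x)$.

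**(b)** Hypothesis 1 and $\dot U\le1/2$ give $\dot U\le x/a-a$. For large $t$, let $t_2\le t$ be the last time with $U\ge-H-T_1$. Then $t_2\to\infty$ as $t\to\infty$. Integrating up to $t_2$ and using Proposition B.2 afterward gives
$$
\int_0^tx(u)\,du\ge a^2t_2-C+\mu_0(t-t_2)\ge\mu_0t-C,
$$
with $C$ independent of $t$. The upper bound is symmetric, and we keep the smaller of the two constants. For linear feedback, integrating (B.2) gives $\bar x(t)=1/(1+\theta)+O(1/t)$ at the times when $|U|\le H$.

**(c)** Suppose that a site eventually always cooperates. Whenever one of its nearest neighbors defects, (R3) gives a probability bounded below that the site defects within one time unit. By the conditional Borel–Cantelli lemma, its nearest neighbors almost surely also eventually always cooperate. The same then holds for every site. This last event is translation invariant, so it has probability 0 or 1. Probability 1 would give $x(t)\to1$, contradicting (a). The argument for defection is the same. ∎

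### B.3. Proof of Theorem 4

The function $h(\cdot,0)$ is strictly increasing, $h(0,p)=r/N-1<0$, and
$$
\int_0^1\Psi_0(y)\,dy-\frac12=\frac s6\Big(\frac r{r_c}-1\Big).
$$
The rule for defectors is $\widetilde\Psi_p(y)=y-s\,y(1-y)h(1-y,p)$. It satisfies $\widetilde\Psi_p'(1)=1+s(r/N-1)<1$.

If $r<r_c$, then $\widetilde\Psi_0$ satisfies Proposition 1(b), so defectors take over at $p=0$ for large $L$. We have $\Psi_p\le\Psi_0$ for all $p$, and the initial state contains arbitrarily large cubes of defectors. Hence $x(t)\to0$, and (2) gives $p(t)\to0$.

If $r>r_c$, then $h(1,0)>0$, so $\Psi_0'(1)<1$ and $\Psi_0$ satisfies Proposition 1(b). So does $\widetilde\Psi_1$, because $h(\cdot,1)<0$. Theorem 2 therefore applies for all large $L$, with $\Lambda=2$ and a speed independent of $L$. ∎

## Appendix C. Finite lattices and trees

### C.1. Proof of Theorem 5

Positive correlations need not hold when the environment is random. We avoid this difficulty by proving a law of large numbers for all environmental paths at once.

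Put $T=M^{1/6}$. Let $\mathcal P$ be the set of paths $[0,T]\to[0,1]$ with Lipschitz constant at most $\epsilon\|g\|_\infty$. Build the torus processes $\eta^p$, $p\in\mathcal P$, from the same initial state, rings and marks. Let $\hat x^p$ be their cooperator fractions, and let $x^p$ be the corresponding frequencies on $\mathbb Z^d$. We claim that
$$
\sup_{p\in\mathcal P}\ \sup_{t\le T}|\hat x^p(t)-x^p(t)|\longrightarrow0\quad\text{in probability}.\tag{C.1}
$$

Put $n=\lceil e^2kT\rceil$ and $\iota=T^{-d-2}$. Except with probability $M^de^{-n}$, the torus has no chain of length $n$ in $[0,T]$. The set $\mathcal P$ has a uniform $\iota$-net with at most $\exp(CT^{d+3})$ elements.

For a net point $q$, consider the minimum and the maximum of $\Phi_{p'}$ over $|p'-q(t)|\le\iota$. Run these two monotone rules in $i+B_n$, with defectors frozen outside. Call the resulting states at the center $Y_t^{q,-}(i)$ and $Y_t^{q,+}(i)$. In the absence of a chain of length $n$,
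$$
Y_t^{q,-}(i)\le\eta_t^p(i)\le Y_t^{q,+}(i)\qquad\text{whenever }\|p-q\|_\infty\le\iota .
$$
For large $M$, these boxes do not wrap around the torus. In a box, a first disagreement with the rule $\Phi_{p(t)}$ occurs at rate at most $C\iota|B_n|$. Therefore
$$
|\mathbb EY_t^{q,\pm}(i)-x^p(t)|\le C\iota T|B_n|+e^{-n}=O(1/T).
$$

Greedy coloring splits the torus into at most $|B_{2n}|$ classes, within each of which the boxes are disjoint. We use Hoeffding's inequality in the following form [20]. If $n'$ variables with values in $[0,1]$ split into $c$ classes of independent variables, their average deviates from its mean by $\gamma$ with probability at most $2e^{-2\gamma^2n'/c}$. Here the bound is at most $2\exp(-c'\gamma^2T^{5d})$ for a constant $c'>0$.

Since $5d>d+3$, a union bound covers all net points and all times in $\gamma\mathbb Z\cap[0,T]$. With probability tending to one, each intervening time interval contains at most $2\gamma M^d$ rings. Also $|\dot x^p|\le1$. As $\gamma$ is arbitrary, (C.1) follows.

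The closed-loop torus process equals $\eta^p$ for its own realized path $p\in\mathcal P$. Define $U$ from this path as in (B.2), so that $\dot U=g(\hat x_M)/(2\|g\|_\infty)$. Choose $a<\min(x_0,1/2)$ with $g\le-2a\|g\|_\infty$ on $[0,2a]$. Choose $H\ge|U(0)|$ satisfying hypothesis 2 of Proposition B.2, and let $\mu_1$ be the resulting constant.

When the supremum in (C.1) is at most $\min(a,\mu_1/2)$, that proposition applies to the realized path, with frequency $x^p$ and $t_0=0$. Hence $\hat x_M\ge\mu_1/2$ on $[0,T]$. The upper bound is symmetric. ∎

### C.2. Proof of Theorem 6

The tree is a Cayley graph, and $\eta_t$ is an equivariant function of independent, identically distributed site data. For any such $\{0,1\}$-valued field of density $x$, the average over the neighbors of a site has variance at most $\lambda^2x(1-x)$, where $\lambda$ is the spectral radius [21, Proposition 3.4]. On the tree, $\lambda=2\sqrt{\Delta-1}/\Delta$ [22]. Including the site itself gives $\operatorname{Var}\xi\le9x(1-x)/\Delta$.

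We have $\mathbb E\xi=x$ and $\dot x=s\,\mathbb E[\xi(1-\xi)h(\xi,p)]$. Taylor's formula therefore gives
$$
\dot x=s\,x(1-x)\,[h(x,p)+\chi(t)],\qquad|\chi(t)|\le C_h/\Delta\quad\text{for all }t.\tag{C.2}
$$
The well-mixed system is the case $\chi=0$.

**(a)** Choose $y_0,\kappa>0$ with $h\le-2\kappa$ on $[0,y_0]\times[0,1]$. If $C_h/\Delta\le\kappa$ and $x_0\le y_0$, then (C.2) gives $x\to0$. Hence $p\to0$.

**(b)** Put $X=2x-1$ and $P=2p-1$. Then
$$
\dot X=\tfrac s2(1-X^2)\big(\tfrac12X-P+\chi\big),\qquad\dot P=\tfrac\epsilon2(1-P^2)X .
$$
With $\beta=1/[4(s+\epsilon)]$, define
$$
E=-\tfrac1s\log(1-X^2)-\tfrac1\epsilon\log(1-P^2)-\beta XP .
$$
This function vanishes at the origin and is positive elsewhere. Its logarithmic terms have total derivative $X^2/2+\chi X$, while
$$
-\tfrac{d}{dt}(XP)\ge\tfrac s4P^2-(s+\epsilon)X^2-s|\chi| .
$$
Thus $\dot E\ge\frac{\beta s}4(X^2+P^2)-2|\chi|$. On the set where $E$ is at least its initial value, $X^2+P^2$ is bounded away from zero. For large $\Delta$, it follows that $E\to\infty$. We may also assume that $|\chi|\le1/4$.

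Suppose that $\liminf x>0$. Since $E\to\infty$, at all late times $|P|\le0.9$ implies $X\ge0.9$. In that strip $\dot P$ is then bounded below by a positive constant. So $P$ eventually stays above $0.9$ or below $-0.9$. In the first case, $\frac12X-P+\chi\le-0.15$, so $x\to0$, a contradiction. In the second case $x\to1$, so $p\to1$, again a contradiction.

Hence $\liminf x=0$. The symmetry $(X,P,\chi)\mapsto(-X,-P,-\chi)$ gives $\limsup x=1$. ∎
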